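# Learning with Indefinite Operator-valued Kernels by Stopping OpMINRES Early

Claude

*Autonomous unpublished manuscript*

## Abstract

Indefinite operator-valued kernels can be used for functional regression by solving a block operator equation with the Operator Minimum Residual (OpMINRES) algorithm. The algorithm has so far been treated as a solver. In this work, we ask whether its intermediate iterates generalize. We show that OpMINRES, run without a penalty and stopped by watching two scalar coefficients, obeys the risk bound of ridge regression with the spectrum-flipped kernel. It needs neither a positive decomposition nor an eigendecomposition, it does not saturate, and it stops within $3+4n^{1/3}$ iterations on $n$ samples. For every source exponent $\beta>0$ and capacity exponent $\gamma\in(0,1]$, its excess risk is of order $n^{-2\beta/\max\{2\beta+\gamma,\,2\}}$. We prove that this rate is minimax optimal. The main tool is a localization inequality for residual polynomials with zeros on both sides of the origin.

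## 1 Introduction

We consider learning a function-valued function $F:\mathcal X\to\mathcal Y$ with a kernel $\breve K$ which is a difference of two non-negative operator-valued kernels. Saha and Balamurugan (2020) associate a reproducing kernel Krein space (RKKS) with such a kernel. They reduce a loss stabilization problem to the equation $(\breve{\mathbf K}+\lambda I)\mathbf u=\mathbf y$ and solve it by OpMINRES, an operator version of MINRES (Paige and Saunders, 1975). Their generalization bound concerns a fixed ball of the RKKS, and they note that it says nothing about a predictor outside this ball.

Every iterate of OpMINRES defines a predictor, and this suggests a question about the algorithm itself. *Do the iterates generalize, and how well?*

For non-negative scalar kernels and $\lambda=0$, the iteration is kernel partial least squares, and early stopping is known to work (Lin and Zhou, 2018). The analysis of such methods rests on the residual polynomial $p$ having only positive zeros, so that $|p'(0)|$ acts as an inverse regularization parameter. For an indefinite kernel, $p$ can exceed one next to the origin, and $p'(0)$ can vanish at every step. A common remedy for indefiniteness is to flip the signs of the negative eigenvalues (see Oglic and Gärtner, 2019), but this requires a spectral decomposition.

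**Contributions:** We give a stopping rule for OpMINRES and prove an oracle inequality for the resulting predictor (Theorem 5.1). It holds for every square integrable regression function and involves the integral operator $L$ of the kernel only through $|L|$. We deduce learning rates and prove matching lower bounds for all source and capacity exponents, with no logarithmic gap (Corollary 5.2 and Theorem 5.3). The rate equals the classical rate for non-negative kernels exactly when $2\beta+\gamma\ge2$. To the best of our knowledge, these are the first learning rates for an early-stopped minimum residual method with an indefinite kernel, even for scalar outputs.

**Paper organization:** Sections 2 and 3 describe the kernels and the learning problem. The stopping rule and its deterministic properties are given in Section 4, and the bounds on generalization error in Section 5. Related work is discussed in Section 6, and Section 7 concludes. Proofs are in Appendices A–C.

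## 2 Generalized Operator-valued Kernels

Let $\mathcal X$ and $\mathcal Y$ be non-zero real separable Hilbert spaces, for instance spaces of square integrable functions. We write $\|\cdot\|_1$ for the trace norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm and $\preceq$ for the order on self-adjoint operators.

**Definition 2.1. Generalized Operator-valued Kernel.** (Saha and Balamurugan, 2020) This is a map $\breve K:\mathcal X\times\mathcal X\to\mathcal L(\mathcal Y)$ of the form $K_1-K_2$, with $K_1,K_2$ non-negative operator-valued kernels.

**Assumption 2.2.** For some such decomposition, $\operatorname{Tr}(K_1+K_2)(x,x)\le\kappa$ for all $x$, and the reproducing kernel Hilbert spaces $\mathcal H_1,\mathcal H_2$ of $K_1,K_2$ are separable and consist of measurable functions.

The trace condition is Assumption 5.1 of Saha and Balamurugan (2020). The decomposition is used only in the proofs.

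**An example:** One of the kernels in their experiments has the form
$$\breve K(x,x')=g(x,x')\,T,\qquad g(x,x')=e^{-\eta_1\|x-x'\|^2}-e^{-\eta_2\|x-x'\|^2},\tag{1}$$
with distinct $\eta_1,\eta_2>0$. If $T$ is non-negative and of trace class, Assumption 2.2 holds with $\kappa=2\operatorname{Tr}T$.

## 3 Learning Problem Formulation

Let $(x_i,y_i)_{i=1}^n$ be independent copies of $(x,y)$, with $\mathbb E\|y\|^2<\infty$. Let $\mu$ be the law of $x$, and put $L^2=L^2(\mu;\mathcal Y)$ and $F^*(x)=\mathbb E[y\mid x]$. The excess squared risk of a predictor $F$ is $\|F-F^*\|_{L^2}^2$.

**Assumption 3.1.** The noise $\xi=y-F^*(x)$ satisfies $\mathbb E[\langle\xi,v\rangle^2\mid x]\le\sigma^2\|v\|^2$ for all $v\in\mathcal Y$.

The operator $(Lh)(x)=\int\breve K(x,x')h(x')\,d\mu(x')$ is self-adjoint on $L^2$, and $\|L\|_1\le\kappa$. For $\epsilon>0$ and an integer $m\ge1$, define
$$\mathcal B_m(\epsilon)=\big\|\epsilon^m(|L|+\epsilon)^{-m}F^*\big\|_{L^2},\qquad \mathcal N(\epsilon)=\operatorname{Tr}\big(|L|(|L|+\epsilon)^{-1}\big).$$
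These are the bias of $m$ times iterated ridge regression and the effective dimension, both for the flipped kernel, whose integral operator is $|L|$. The flipped kernel depends on $\mu$ and is not available to the learner.

**Definition 3.2.** For $\beta>0$ and $0<\gamma\le1$, the class $\mathcal P(\beta,\gamma)$ consists of the pairs of a kernel and a distribution such that:

1. Assumptions 2.2 and 3.1 hold with $\kappa=\sigma=1$,
2. $F^*=|L|^\beta H$ for some $H$ with $\|H\|_{L^2}\le1$,
3. $\mathcal N(\epsilon)\le2\epsilon^{-\gamma}$ for all $\epsilon>0$.

The numerical constants here are only a normalization.

## 4 A Stopping Rule for the OpMINRES Algorithm

Give $\mathcal Y^n$ the norm $\|\mathbf v\|_n^2=\frac1n\sum_i\|v_i\|^2$. Let $\mathbf y=(y_i)_i$ and $A=\frac1n[\breve K(x_i,x_j)]_{i,j}$. Then $A$ is self-adjoint and $\|A\|_1\le\kappa$. With $\lambda=0$, the $k$-th iterate $\mathbf u_k$ of OpMINRES minimizes $\|\mathbf y-A\mathbf u\|_n$ over $\operatorname{span}\{\mathbf y,A\mathbf y,\dots,A^{k-1}\mathbf y\}$. It defines the predictor
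$$F_k(x)=\frac1n\sum_{i=1}^n\breve K(x,x_i)\,u_{k,i}.\tag{2}$$

Let $\nu$ be the spectral measure of $A$ at $\mathbf y$, so that $\int f\,d\nu=\langle f(A)\mathbf y,\mathbf y\rangle_n$. Let $d\le\infty$ be the number of its non-zero atoms. For $k\le d$ we have $\mathbf u_k=q_k(A)\mathbf y$, where the *residual polynomial* $p_k(t)=1-tq_k(t)$ is the unique minimizer of $\int p^2d\nu$ subject to $\deg p\le k$ and $p(0)=1$. Equivalently,
$$\int p_k\,s\,d\nu=0\quad\text{whenever }\deg s\le k\text{ and }s(0)=0.\tag{3}$$
If $d<\infty$, the zeros of $p_d$ are the non-zero atoms of $\nu$, and the algorithm ends at step $d$.

**Definition 4.1. Stopping Rule.** For a polynomial $p(t)=1-at-bt^2-\cdots$, let
$$M(p)=\max\{|a|,\,|b|^{1/2}\}.$$
Given $\epsilon>0$, let $k_\epsilon$ be the smallest $k<d$ with $M(p_{k+1})>1/\epsilon$, and let $k_\epsilon=d$ if there is none. The output is $\widehat F_\epsilon=F_{k_\epsilon}$.

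The rule watches the first two coefficients in $\mathbf u_k=a\,\mathbf y+b\,A\mathbf y+\cdots$. They are obtained by running the recurrences of OpMINRES on polynomials modulo $t^2$, at a cost of $O(1)$ scalar operations per step. If $A\succeq0$, then $M(p_k)=|p_k'(0)|$. If $\nu$ is symmetric, then $a=0$ at every step, so the second coefficient cannot be omitted.

Call $p$ *admissible* if it is some $p_k$ or a convex combination of some $p_k$ and $p_{k+1}$. Put
$$\psi(t)=(1+|t|)e^{-|t|}.$$
The next lemma shows that $M$ controls the residual on both sides of the origin at once.

**Lemma 4.2 (Localization).** Every admissible $p$ has only real zeros and satisfies
$$\int p(t)^2\,d\nu(t)\le\int\psi\big(M(p)\,t\big)\,d\nu(t).$$

**Lemma 4.3.** We have $k_\epsilon\le3+4(\kappa/\epsilon)^{2/3}$.

Let $\Pi$ be the spectral projection of $A$ for $[-\epsilon/4,\epsilon/4]$, and let $\Pi'=I-\Pi$. The operator $A^{-1}\Pi'$ is well defined and has norm at most $4/\epsilon$. Lemma 4.2 leads to a bias–variance bound which holds for every realization of the noise.

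**Theorem 4.4.** Let $\mathbf y=\mathbf f+\boldsymbol\xi$ be any splitting, and define $W\ge0$ by
$$W^2=\big\langle\psi(A/3\epsilon)\,\mathbf f,\mathbf f\big\rangle_n+\big\langle\min\{|A|/\epsilon,1\}\,\boldsymbol\xi,\boldsymbol\xi\big\rangle_n .$$
Let $\mathbf u=\mathbf u_{k_\epsilon}$, $a=q_{k_\epsilon}(0)$ and $\mathbf v=\mathbf u-a\Pi\boldsymbol\xi$. Then
$$\|A\mathbf u-\mathbf f\|_n\le15W,\qquad\|A\mathbf v-\mathbf f\|_n\le15W,\qquad\|\mathbf v-A^{-1}\Pi'\mathbf f\|_n\le50W/\epsilon .$$

Note that $W$ depends on $A$ only through $|A|$. The iterate contains a multiple $a\Pi\boldsymbol\xi$ of the raw noise, which can have a large norm. We separate it because its effect on predictions is nevertheless small. The three results are proved in Appendix A.

## 5 Bounds on Generalization Error

**Theorem 5.1 (Oracle inequality).** For every integer $m\ge1$ there is a constant $c_m$, depending only on $m$, with the following property. Let Assumptions 2.2 and 3.1 hold, let $\epsilon\ge\kappa/\sqrt n$ and let $0<\delta<1$. Then $k_\epsilon\le3+4n^{1/3}$, and with probability at least $1-\delta$,
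$$\|\widehat F_\epsilon-F^*\|_{L^2}^2\le\frac{c_m}{\delta^{5/2}}\left(\mathcal B_m(\epsilon)^2+\frac{\kappa^2}{n\epsilon^2}\,\mathcal B_1(\epsilon)^2+\frac{\sigma^2\mathcal N(\epsilon)}n\right).\tag{4}$$

The proof is given in Appendix B. For $m=1$, the bracket is at most $2\mathcal B_1(\epsilon)^2+\sigma^2\mathcal N(\epsilon)/n$. Up to a constant, this is the usual risk bound for ridge regression with the flipped kernel. Since $\mathcal N(\epsilon)\le\kappa/\epsilon$, the choice $\epsilon=\kappa/\sqrt n$ is consistent for every $F^*$ in the closure of the range of $L$. Larger values of $m$ show that there is no saturation.

Put
$$\omega=\max\{2\beta+\gamma,\,2\},\qquad r_n=n^{-2\beta/\omega}.$$
In the next two results, $c$ denotes a positive constant depending only on $\beta$ and $\gamma$.

**Corollary 5.2.** The following hold for every member of $\mathcal P(\beta,\gamma)$.

1. With $\epsilon=n^{-1/\omega}$, we have $\|\widehat F_\epsilon-F^*\|_{L^2}^2\le c\,\delta^{-5/2}r_n$ with probability at least $1-\delta$.
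2. Suppose that $\|y\|\le\Lambda$. Project the values of each $F_k$ with $k\le\min\{d,3+4n^{1/3}\}$ onto the ball of radius $\Lambda$. Select the predictor with least squared error on an independent sample of size $n$. With probability at least $1-2\delta$, its excess risk is at most $c\big(\delta^{-5/2}r_n+\Lambda^2n^{-1}\log(2n/\delta)\big)$.

The procedure in part 2 needs no knowledge of $\beta$ or $\gamma$, and its extra term is $o(r_n)$. We now show that the rate cannot be improved.

**Theorem 5.3 (Lower bounds).** For every $n$ and every estimator, even one which is given the kernel and $\mu$, there is a member of $\mathcal P(\beta,\gamma)$ on which the excess risk is at least $c\,r_n$ with probability at least $1/14$. If $2\beta+\gamma<2$, one fixed kernel of the form (1) and noiseless data suffice.

If the class is restricted by $\|y\|\le1$, the bound remains true for all estimators when $2\beta+\gamma\ge2$. When $2\beta+\gamma<2$, it remains true for all estimators of the representer form $\sum_i\breve K(\cdot,x_i)u_i$.

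Both results are proved in Appendix C. For non-negative kernels, the rate $n^{-2\beta/(2\beta+\gamma)}$ is attainable for all $\beta>1/2$ under standard noise conditions (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018). Indefiniteness therefore costs nothing when $2\beta+\gamma\ge2$, but it can cost a power of $n$ otherwise. For $\beta=2/3$ and $\gamma=1/3$, the rate changes from $n^{-4/5}$ to $n^{-2/3}$. The reason is that a set of inputs of probability $\theta$ can support an eigenfunction of $|L|$ with eigenvalue of order $\sqrt\theta$. For a non-negative kernel, such an eigenvalue is at most $\kappa\theta$.

## 6 Related Work

Early stopping of Krylov methods with indefinite scalar kernels was proposed and evaluated empirically by Ong et al. (2004). For deterministic noise, Hanke (1995) treats indefinite equations by MR-II, a variant which starts from $A\mathbf y$ in place of $\mathbf y$. The regularizing effect of MINRES itself is discussed by Kilmer and Stewart (1999) and by Huang and Jia (2015), who argue that it generally needs additional regularization. Bounds in terms of the norm of the noise do not give consistency in regression, where $\|\boldsymbol\xi\|_n$ does not tend to zero.

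For non-negative kernels, rates for kernel conjugate gradients and kernel partial least squares are proved in (Blanchard and Krämer, 2016; Singer et al., 2017; Lin and Zhou, 2018). Linear spectral methods with vector-valued outputs are treated by Meunier et al. (2024).

The closest work to Section 4 is that of Hucker and Reiß (2024). They prove a pathwise bias–variance bound for linearly interpolated conjugate gradient iterates, with a non-negative operator and fixed design. We borrow from them the interpolation and the shape of $W$. Theorem 4.4 allows both signs in the spectrum and concerns an actual iterate, with interpolation appearing only in the proof. Lemma 4.2 is an indefinite counterpart of an inequality of Nemirovskii (1986), and its comparison polynomial is in the spirit of the Chebyshev–Markov–Stieltjes inequalities. Bounding iteration counts by interlacing, as in Lemma 4.3, is a classical technique (see Hanke, 1995).

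Learning rates with indefinite scalar kernels are known for other estimators, including coefficient regularization (Sun and Wu, 2011; Guo and Shi, 2019) and constrained least squares in an RKKS (Liu et al., 2021). Our use of sampled functions as comparison coefficients comes from the literature on coefficient regularization. Lemma B.2 adapts the weighted covariance estimates of Caponnetto and De Vito (2007), with a weight chosen to suit the Krein structure.

## 7 Conclusion

Stopped early, OpMINRES is a minimax optimal learning algorithm for generalized operator-valued kernels, and it needs only $O(n^{1/3})$ applications of the kernel matrix. Our analysis assumes exact arithmetic, fully observed functions and the trace condition. It concerns the iterates at $\lambda=0$ and makes no claim about the stabilizer for $\lambda>0$. For bounded outputs and $2\beta+\gamma<2$, we have proved optimality only among predictors of representer form.

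## Broader Impact

This work is theoretical. It may simplify the use of indefinite kernels, since one run of the algorithm replaces a search over the penalty parameter.

## A Proofs of Lemmas and Theorem in Section 4

We first show that a one-sided form of (3) survives interpolation.

**Lemma A.1.** Let $p$ be admissible of degree $D\ge1$. Let $s$ be a polynomial with $\deg s\le D$ and $s(0)=0$, such that the coefficient of $t^{2D}$ in $ps$ is non-negative. Then $\int ps\,d\nu\le0$.

*Proof.* Write $p=(1-\alpha)p_k+\alpha p_{k+1}$ with $k<d$ and $0\le\alpha\le1$. If $D\le k$, the integral vanishes by (3). Otherwise $D=k+1$, and the leading coefficients of $p$ and $p_{k+1}$ have the same sign. Hence $s=c\,(p_{k+1}-p_k)+s_1$ with $c\ge0$, $\deg s_1\le k$ and $s_1(0)=0$. By (3),
$$\int ps\,d\nu=(1-\alpha)c\int p_k(p_{k+1}-p_k)\,d\nu=-(1-\alpha)c\int(p_{k+1}-p_k)^2d\nu\le0.\qquad\square$$

**Proof of Lemma 4.2.** The case $p=1$ is trivial, so let $1\le D=\deg p\le d$.

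*Real zeros.* Suppose that $p=p^\circ R$, with $R$ a quadratic which is positive on $\mathbb R$. Lemma A.1 with $s=t^2p^\circ$ gives $\int t^2(p^\circ)^2R\,d\nu\le0$. Thus $p^\circ$ vanishes at all $d$ non-zero atoms, which is impossible since its degree is $D-2$.

We may therefore write $p(t)=\prod_{i=1}^D(1-z_it)=1-at-bt^2-\cdots$, with non-zero reals $z_1\ge\dots\ge z_D$. Then $\sum_iz_i=a$ and $\Sigma:=\sum_iz_i^2=a^2+2b$. With $M=M(p)$, this gives
$$M^2\le\max\{a^2,\Sigma\},\qquad\Sigma\le3M^2.\tag{5}$$

*A comparison polynomial.* Let $z_+=\max\{z_1,0\}$ and $z_-=\min\{z_D,0\}$. We construct a multiple $P$ of $p$ with $P(0)=1$ and $P'(0)=0$.

1. If $2a\ge z_+-z_-$, then $z_1>0$. Put $w_+=z_1$ and $w_-=z_1-2a\le z_-$, and let
$$P=p^2\,\frac{1-w_-t}{1-z_1t}.$$
2. If $-2a\ge z_+-z_-$, then $z_D<0$. Put $w_-=z_D$ and $w_+=z_D-2a\ge z_+$, and let
$$P=p^2\,\frac{1-w_+t}{1-z_Dt}.$$
3. If $2|a|<z_+-z_-$, then $z_1>0>z_D$, since otherwise $|a|\ge z_+-z_-$. Put $w_+=z_1$, $w_-=z_D$ and $w=\frac12(z_1+z_D)-a\in(z_D,z_1)$, and let
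$$P=p^2\,\frac{(1-wt)^2}{(1-z_1t)(1-z_Dt)}.$$

In every case $p$ divides $P$, and
$$P(t)=(1-w_+t)(1-w_-t)\,U(t)^2=\prod_{j=1}^{2D}(1-w_jt)$$
for a real polynomial $U$ of degree at most $D-1$. Moreover,
$$w_-\le0\le w_+,\qquad w_j\in[w_-,w_+],\qquad\sum_jw_j=0,\qquad w_+-w_-\ge2|a|.$$
The coefficient of $t^{2D}$ in $P$ is non-positive. Lemma A.1 with $s=p-P/p$ therefore gives
$$\int p^2d\nu\le\int P\,d\nu.$$

*A pointwise bound.* It remains to show that $P(t)\le\psi(Mt)$ for all real $t$. Let $V=(\sum_jw_j^2)^{1/2}$. Since $p$ divides $P$, we have $V^2\ge\Sigma$. Also $V^2\ge\frac12(w_+-w_-)^2\ge a^2$. Hence $V\ge M$ by (5).

Fix $t$. One of the two numbers $1-w_\pm t$ is at least $1$. If the other is non-positive, then $P(t)\le0$ and we are done. Otherwise all factors $1-w_jt$ are positive.

Let $\varphi(x)=x-\log(1+x)$ for $x\ge0$. For every $x<1$ we have $\log(1-x)+x\le-\varphi(|x|)$. The function $x\mapsto\varphi(\sqrt x)$ vanishes at $0$ and has the positive decreasing derivative $1/(2+2\sqrt x)$, so it is increasing and subadditive. Using $\sum_jw_j=0$, we obtain
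$$\log P(t)=\sum_j\big[\log(1-w_jt)+w_jt\big]\le-\sum_j\varphi(|w_jt|)\le-\varphi(V|t|)\le-\varphi(M|t|)=\log\psi(Mt).\qquad\square$$

**Lemma A.2.** Let $p=1-tq$ be admissible with $M(p)\le1/\epsilon$, and let $a=q(0)$. For $|t|\le\epsilon/4$,
$$|q(t)-a|\le3|t|/\epsilon^2,\qquad|q(t)|\le2/\epsilon.$$

*Proof.* By (5), $|z_it|\le\sqrt3/4<1/2$. For $|x|\le1/2$ we have $-x^2\le\log(1-x)+x\le0$. Hence
$$1-at-\Sigma t^2\le1+\log p(t)\le p(t)\le e^{-at}\le1-at+a^2t^2 .$$
The first bound follows from (5), and the second follows from the first. $\square$

**Proof of Lemma 4.3.** Every integer $k\le k_\epsilon$ satisfies $M(p_k)\le1/\epsilon$, so it suffices to bound any such $k$. We claim that $\deg p_k\ge k-1$, and that for every $\zeta>0$ at most $2+\kappa/\zeta$ zeros of $p_k$ have modulus greater than $\zeta$. At most $\kappa/\zeta$ eigenvalues of $A$ have modulus greater than $\zeta$, so the claim is clear for $k=d$.

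Let $k<d$. Then $tp_k$ is non-zero at some atom of $\nu$. If $\deg p_k\le k-2$, the choice $s=t^2p_k$ contradicts (3). Next, let $\theta\le\theta'$ be neighbouring zeros of $p_k$, counted with multiplicity, and take
$$s=\frac{t^2p_k}{(t-\theta)(t-\theta')}.$$
The polynomial $p_ks$ is non-negative outside $(\theta,\theta')$, is non-zero at some atom, and has integral zero. So $(\theta,\theta')$ contains an eigenvalue of $A$. Counting on each side of the origin proves the claim.

By (5), at most $\zeta^2\Sigma\le3\zeta^2/\epsilon^2$ zeros have modulus at most $\zeta$. Thus $k\le3+\kappa/\zeta+3\zeta^2/\epsilon^2$. Take $\zeta=(\kappa\epsilon^2)^{1/3}$. $\square$

**Proof of Theorem 4.4.** Write $k=k_\epsilon$, $q=q_k$ and $\mathbf r=p_k(A)\mathbf y$.

*Step 1.* Let $p$ be admissible with $1/(3\epsilon)\le M(p)\le1/\epsilon$. For $|t|\le\epsilon/4$, Lemma A.2 gives $1-p^2\le2(1-p)\le4|t|/\epsilon$. Subtracting $\int_{|t|\le\epsilon/4}p^2d\nu$ from both sides of Lemma 4.2 yields
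$$\|\Pi'p(A)\mathbf y\|_n^2\le\langle\chi(A)\mathbf y,\mathbf y\rangle_n,\qquad\chi(t)=\begin{cases}4|t|/\epsilon,&|t|\le\epsilon/4,\\ \psi(t/3\epsilon),&|t|>\epsilon/4.\end{cases}$$
Now $0\le\chi(t)\le2\psi(t/3\epsilon)$ and $\chi(t)\le4\min\{|t|/\epsilon,1\}$. Therefore
$$\|\Pi'p(A)\mathbf y\|_n^2\le2\langle\chi(A)\mathbf f,\mathbf f\rangle_n+2\langle\chi(A)\boldsymbol\xi,\boldsymbol\xi\rangle_n\le8W^2.$$

*Step 2.* We show that $\|\Pi'\mathbf r\|_n\le9W$. If $k=d$, then $\Pi'\mathbf r=0$. If $M(p_k)\ge1/(3\epsilon)$, Step 1 applies directly.

In the remaining case, $M(p_k)<1/(3\epsilon)$ and $M(p_{k+1})>1/\epsilon$. By continuity, some convex combination $\tilde p$ of $p_k$ and $p_{k+1}$ has $M(\tilde p)=1/\epsilon$. The midpoint $p^\circ=(p_k+\tilde p)/2$ is admissible and has $M(p^\circ)\le1/\epsilon$. It also has $M(p^\circ)\ge1/(3\epsilon)$, since otherwise $\tilde p=2p^\circ-p_k$ would give $M(\tilde p)<1/\epsilon$. So Step 1 applies to both $p^\circ$ and $\tilde p$. From $p_k=2p^\circ-\tilde p$ we get $\|\Pi'\mathbf r\|_n\le3\sqrt8\,W\le9W$.

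*Step 3.* The definition of $W$ gives
$$\|\Pi\mathbf f\|_n\le\sqrt2\,W,\qquad\|\Pi'\boldsymbol\xi\|_n\le2W,\qquad\|A\Pi\boldsymbol\xi\|_n\le\epsilon W/2.$$
Since $\mathbf u=q(A)\mathbf y$ and $A\mathbf u=\mathbf f+\boldsymbol\xi-\mathbf r$, we have
$$\mathbf v-A^{-1}\Pi'\mathbf f=\Pi\big[q(A)\mathbf f+(q(A)-a)\boldsymbol\xi\big]+A^{-1}\Pi'(\boldsymbol\xi-\mathbf r).\tag{6}$$
By Lemma A.2, the first term has norm at most $(2\sqrt2+\frac32)W/\epsilon\le5W/\epsilon$. Also $\|\Pi'(\boldsymbol\xi-\mathbf r)\|_n\le11W$, so the second term has norm at most $44W/\epsilon$. This proves the last bound of the theorem.

Applying $A$ to (6) gives $\|A\mathbf v-\Pi'\mathbf f\|_n\le(\frac54+11)W$, and hence $\|A\mathbf v-\mathbf f\|_n\le14W$. Finally, $\|A\mathbf u-A\mathbf v\|_n=|a|\,\|A\Pi\boldsymbol\xi\|_n\le W/2$. $\square$

## B Proof of the Oracle Inequality

Let $\mathcal H$ be the external Hilbert direct sum of $\mathcal H_1$ and $\mathcal H_2$. Define $J(F_1,F_2)=(F_1,-F_2)$ and $\Phi_x(F_1,F_2)=F_1(x)+F_2(x)$. Then $\breve K(x,x')=\Phi_xJ\Phi_{x'}^*$ and $\|\Phi_x\|_{HS}^2\le\kappa$.

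Define $\iota:\mathcal H\to L^2$ by $(\iota F)(x)=\Phi_xF$, and $S:\mathcal H\to\mathcal Y^n$ by $SF=(\Phi_{x_i}F)_i$. Both have squared Hilbert–Schmidt norm at most $\kappa$, and
$$L=\iota J\iota^*,\qquad A=SJS^*,\qquad F_k=\iota JS^*\mathbf u_k .$$
Put $C=\iota^*\iota=\mathbb E\,\Phi_x^*\Phi_x$ and $C_n=S^*S=\frac1n\sum_i\Phi_{x_i}^*\Phi_{x_i}$.

For $h\in L^2$, write $\bar h=(h(x_i))_i$, so that $\mathbb E\|\bar h\|_n^2=\|h\|^2$. Let $(e_j)$ be an orthonormal basis of the closure of the range of $\iota$, with $Le_j=\lambda_je_j$. We will use
$$\sum_j\min\{|\lambda_j|/\epsilon,1\}\le2\mathcal N(\epsilon).\tag{7}$$

**Lemma B.1.** Let $\epsilon\ge\kappa/\sqrt n$.

1. For $h\in L^2$, the vector $\Delta h=\overline{Lh}-A\bar h$ satisfies $\mathbb E\|\Delta h\|_n^2\le\kappa^2\|h\|^2/n$.
2. $\mathbb E\operatorname{Tr}\min\{|A|/\epsilon,1\}\le2\mathcal N(\epsilon)$.
3. $\mathbb E\|\iota JS^*\Pi\|_{HS}^2\le6\epsilon^2\mathcal N(\epsilon)$.

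*Proof.* (1) We have $\Delta h=SJ(\iota^*h-S^*\bar h)$. The vector $S^*\bar h$ is an average of $n$ independent copies of $\Phi_x^*h(x)$, which has mean $\iota^*h$ and second moment at most $\kappa\|h\|^2$. Since $\|S\|^2\le\kappa$, the claim follows.

(2) We first show that every bounded self-adjoint $\Gamma$ on $\mathcal H$ satisfies
$$\mathbb E\|S\Gamma S^*\|_1\le\|\iota\Gamma\iota^*\|_1.\tag{8}$$
Let $P_N$ and $P_N'$ be the spectral projections of $\iota^*\iota$ and $\iota\iota^*$ for $(1/N,\infty)$. They have finite rank, $\iota P_N=P_N'\iota$, and $\iota$ is a bijection between their ranges. Diagonalizing $P_N'\iota\Gamma\iota^*P_N'$ therefore gives a finite sum
$$P_N\Gamma P_N=\sum_j\tau_j\,G_j\otimes G_j,\qquad\|\iota G_j\|=1,\qquad\sum_j|\tau_j|\le\|\iota\Gamma\iota^*\|_1.$$
As $\mathbb E\|SG_j\|_n^2=1$, we get $\mathbb E\|SP_N\Gamma P_NS^*\|_1\le\|\iota\Gamma\iota^*\|_1$. Moreover,
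$$\|S\Gamma S^*-SP_N\Gamma P_NS^*\|_1\le2\sqrt\kappa\,\|\Gamma\|\,\|S-SP_N\|_{HS},$$
and $\mathbb E\|S-SP_N\|_{HS}^2=\operatorname{Tr}C(I-P_N)\to0$. This proves (8).

Now let $r$ be the number of $j$ with $|\lambda_j|>\epsilon$, and put
$$Q=\sum_{|\lambda_j|>\epsilon}\lambda_j^{-1}(J\iota^*e_j)\otimes(J\iota^*e_j).$$
Then $\iota(J-Q)\iota^*=\sum_{|\lambda_j|\le\epsilon}\lambda_j\,e_j\otimes e_j$. The operator $SQS^*$ has rank at most $r$, so the $(r+i)$-th singular value of $A$ is at most the $i$-th singular value of $S(J-Q)S^*$. Hence
$$\operatorname{Tr}\min\{|A|/\epsilon,1\}\le r+\|S(J-Q)S^*\|_1/\epsilon.$$
Take expectations and apply (8) and (7).

(3) Taking adjoints, the squared norm equals $\sum_j\|\Pi\,\overline{Le_j}\|_n^2$ almost surely. If $|\lambda_j|\le\epsilon$, the $j$-th term has expectation at most $\lambda_j^2\le\epsilon|\lambda_j|$. Otherwise write $\overline{Le_j}=A\bar e_j+\Delta e_j$. By part 1, the expectation is at most $\epsilon^2/8+2\kappa^2/n\le3\epsilon^2$. Sum over $j$ and use (7). $\square$

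The next lemma passes from the sample to the population without a logarithmic loss.

**Lemma B.2.** Let $0<\delta\le1/2$. With probability at least $1-9\delta$, for all $\mathbf v\in\mathcal Y^n$ and $h\in L^2$, the element $F=J(S^*\mathbf v-\iota^*h)$ satisfies
$$\|\iota F\|^2\le2\|SF\|_n^2+\frac{2\kappa^2}{n\delta^{3/2}}\big(\|\mathbf v\|_n^2+\|h\|^2\big).$$

*Proof.* Put
$$C'=C+\kappa n^{-1/2}I,\qquad G=JC'J,\qquad\eta=\frac{\kappa^2}{n\delta},\qquad B=C+\eta G^{-1}.$$
Then $B^{-1}\preceq G/\eta$ and $Z:=B^{-1/2}CB^{-1/2}\preceq I$. Consider the bounded function
$$\ell(x)=\|\Phi_xB^{-1/2}\|_{HS}^2=\langle\Phi_x,\Phi_xB^{-1}\rangle_{HS},$$
whose mean is $\operatorname{Tr}Z$. By the Cauchy–Schwarz inequality,
$$\mathbb E\ell^2\le\kappa\,\mathbb E\|\Phi_xB^{-1}\|_{HS}^2=\kappa\operatorname{Tr}(B^{-1}Z)\le\frac\kappa\eta\operatorname{Tr}(GZ)\le\frac{\kappa^2}\eta\big(1+n^{-1/2}\,\mathbb E\ell\big).$$
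Thus $\rho=(\mathbb E\ell^2/n)^{1/2}$ satisfies $\rho^2\le\delta(1+\rho)$. It follows that $\rho\le1$ and $\rho^2\le2\delta$.

Since $\|B^{-1/2}\Phi_x^*\Phi_xB^{-1/2}\|_{HS}\le\ell(x)$, independence gives
$$\mathbb E\|B^{-1/2}(C-C_n)B^{-1/2}\|_{HS}^2\le2\delta.$$
By Markov's inequality, with probability at least $1-8\delta$ we have $C-C_n\preceq B/2$, that is,
$$C\preceq2C_n+\eta G^{-1}.\tag{9}$$
Also $\mathbb E\|C_n-C\|_{HS}^2\le\kappa^2/n$. So with probability at least $1-\delta$ we have $C_n\preceq\delta^{-1/2}C'$, and then
$$\langle G^{-1}F,F\rangle=\|(C')^{-1/2}(S^*\mathbf v-\iota^*h)\|^2\le2\delta^{-1/2}\|\mathbf v\|_n^2+2\|h\|^2.$$
Evaluating (9) at $F$ completes the proof. $\square$

**Proof of Theorem 5.1.** The bound on $k_\epsilon$ follows from Lemma 4.3. Let $\mathcal E$ denote the bracket in (4), and let $\lesssim$ hide constants depending only on $m$.

We apply Theorem 4.4 with $\mathbf f=\overline{F^*}$ and $\boldsymbol\xi=\mathbf y-\mathbf f$. By Assumption 3.1, every Hilbert–Schmidt operator $\Theta$ on $\mathcal Y^n$ which depends only on the inputs satisfies
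$$\mathbb E\big[\|\Theta\boldsymbol\xi\|^2\,\big|\,x_1,\dots,x_n\big]\le\sigma^2\|\Theta\|_{HS}^2/n.\tag{10}$$

*The size of $W$.* For $l\ge0$, put $h_l=\sum_{|\lambda_j|>\epsilon}\lambda_j^{-l}\langle F^*,e_j\rangle e_j$. Then $Lh_{l+1}=h_l$, and the spectral theorem gives
$$\|F^*-h_0\|\le2^m\mathcal B_m(\epsilon),\qquad\epsilon^m\|h_m\|\le2^m\mathcal B_m(\epsilon),\qquad\epsilon^l\|h_{l+1}\|\le\|h_1\|\le2\mathcal B_1(\epsilon)/\epsilon.\tag{11}$$
Iterating $\bar h_l=A\bar h_{l+1}+\Delta h_{l+1}$, we obtain
$$\mathbf f=\overline{F^*-h_0}+\sum_{l=0}^{m-1}A^l\Delta h_{l+1}+A^m\bar h_m .$$
For $l\le m$ we have $\sup_t t^{2l}\psi(t/3\epsilon)\lesssim\epsilon^{2l}$. So Lemma B.1(1) and (11) show that the first term of $W^2$ has expectation $\lesssim\mathcal E$. By (10) and Lemma B.1(2), the second term has expectation at most $2\sigma^2\mathcal N(\epsilon)/n$. Hence $\mathbb EW^2\lesssim\mathcal E$.

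*The error.* Take $a$ and $\mathbf v$ from Theorem 4.4 and put $F=J(S^*\mathbf v-\iota^*h_1)$. Then
$$\widehat F_\epsilon-F^*=\iota F+a\,\iota JS^*\Pi\boldsymbol\xi+(h_0-F^*).\tag{12}$$
The last term has squared norm $\lesssim\mathcal E$ by (11). For the middle term, note that $|a|\le1/\epsilon$ and that $\Pi$ depends only on the inputs. By (10) and Lemma B.1(3), its expected squared norm is at most $6\sigma^2\mathcal N(\epsilon)/n$.

For the first term we use Lemma B.2. Since $SF=(A\mathbf v-\mathbf f)+\overline{F^*-h_0}$, Theorem 4.4 gives $\mathbb E\|SF\|_n^2\lesssim\mathcal E$. Since $\mathbf f=\overline{F^*-h_0}+\Delta h_1+A\bar h_1$, it also gives
$$\|\mathbf v\|_n\le\frac{50W}\epsilon+\frac4\epsilon\Big(\|\overline{F^*-h_0}\|_n+\|\Delta h_1\|_n\Big)+\|\bar h_1\|_n .$$
Using $\kappa^2/n\le\epsilon^2$, Lemma B.1(1) and (11), we conclude that
$$\frac{\kappa^2}n\,\mathbb E\big(\|\mathbf v\|_n^2+\|h_1\|^2\big)\lesssim\mathcal E.$$

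Thus there is a non-negative random variable $X$ with $\mathbb EX\lesssim\mathcal E$ such that the squared norm of (12) is at most $\delta^{-3/2}X$ on the event of Lemma B.2. By Markov's inequality, $X\le\mathbb EX/\delta$ with probability at least $1-\delta$. The total probability of failure is at most $10\delta$. Replacing $\delta$ by $\delta/10$ proves (4). $\square$

## C Proofs of the Rates and Lower Bounds

**Proof of Corollary 5.2.** (1) Take $m=\lceil\beta\rceil$, and note that $\epsilon=n^{-1/\omega}\ge n^{-1/2}$. We have $\mathcal B_m(\epsilon)\le\epsilon^\beta$ and $\mathcal B_1(\epsilon)\le\epsilon^{\min\{\beta,1\}}$. The bracket in (4) is therefore at most
$$2\epsilon^{2\beta}+\frac1n+\frac{2\epsilon^{-\gamma}}n\le5r_n,$$
because $2\beta+\gamma\le\omega$.

(2) Since $\|F^*(x)\|\le\Lambda$, the projection does not increase the excess risk. There are at most $8n$ candidates, and by Theorem 5.1 they include the projection of the predictor in part 1.

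Condition on the first sample. For a candidate $F$, the variable $X_F=\|F(x)-y\|^2-\|F^*(x)-y\|^2$ satisfies
$$\mathbb EX_F=\|F-F^*\|_{L^2}^2,\qquad|X_F|\le4\Lambda^2,\qquad\mathbb EX_F^2\le16\Lambda^2\,\mathbb EX_F.$$
Apply Bernstein's inequality and a union bound. With probability at least $1-\delta$, the mean of every $X_F$ on the second sample is within $\frac12\mathbb EX_F+c\Lambda^2n^{-1}\log(2n/\delta)$ of $\mathbb EX_F$. The selected predictor then has excess risk at most three times that of the best candidate, plus $4c\Lambda^2n^{-1}\log(2n/\delta)$. $\square$

**Proof of Theorem 5.3.** Fix a unit vector $\phi\in\mathcal Y$. Let $P_\phi$ be the orthogonal projection of $L^2$ onto the functions with values in $\mathbb R\phi$.

*The case $2\beta+\gamma<2$.* Here $r_n=n^{-\beta}$. Take the kernel (1) with $T=\frac12\phi\otimes\phi$, so that $\kappa=1$. Fix $x'\ne x''$, and let $\mu$ give mass $\theta=1/(2n)$ to $x''$ and mass $1-\theta$ to $x'$. Put $g_0=g(x',x'')\neq0$. Since $g$ vanishes on the diagonal,
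$$(Lh)(x')=\theta g_0Th(x''),\qquad(Lh)(x'')=(1-\theta)g_0Th(x').$$
Squaring this operator shows that $|L|=\zeta P_\phi$, where
$$\zeta=\tfrac12|g_0|\sqrt{\theta(1-\theta)},\qquad\frac{|g_0|}{4\sqrt n}\le\zeta\le1.$$
In particular, $\mathcal N(\epsilon)=2\zeta/(\zeta+\epsilon)\le2\epsilon^{-\gamma}$. With probability $(1-\theta)^n\ge1/2$, all inputs equal $x'$.

Consider noiseless data from the two targets
$$F^*_\pm=\pm\zeta^\beta\theta^{-1/2}\mathbf 1_{\{x''\}}\phi.$$
Both belong to the class, and they are at distance $2\zeta^\beta$. When all inputs equal $x'$, they produce the same data. So for one of the two signs, the excess risk is at least $\zeta^{2\beta}\ge c\,n^{-\beta}$ with probability at least $1/4$.

For bounded outputs, take instead the constant target $F^*=\zeta^\beta\phi$, again without noise. When all inputs equal $x'$, every function $\sum_i\breve K(\cdot,x_i)u_i$ vanishes at $x'$. Its excess risk is then at least $\zeta^{2\beta}/2$.

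*The case $2\beta+\gamma\ge2$.* This is the standard hypercube argument. We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). It states that if laws indexed by $\{\pm1\}^N$ are within total variation $\alpha$ whenever the indices differ in one coordinate, then every estimator of the index has expected Hamming error at least $N(1-\alpha)/2$ for some index.

Let $N=\lceil n^{\gamma/(2\beta+\gamma)}\rceil$ and $\zeta=N^{-1/\gamma}$. Let $\mu$ be uniform on distinct points $x^{(1)},\dots,x^{(N)}$. Let $\breve K(x^{(j)},x^{(j)})=N\zeta\,\phi\otimes\phi$, and let $\breve K$ vanish at all other pairs. Then $N\zeta\le1$, $L=\zeta P_\phi$, and $\mathcal N(\epsilon)\le N(\zeta/\epsilon)^\gamma=\epsilon^{-\gamma}$.

Put $\vartheta=\zeta^\beta/2$. For $\mathbf s\in\{\pm1\}^N$, let $y\in\{\pm\phi\}$ have conditional mean $s_j\vartheta\phi$ at $x^{(j)}$. These distributions belong to the class and have $\|y\|=1$. If two indices differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is
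$$\frac nN\,\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le\frac{4n\vartheta^2}N=nN^{-(2\beta+\gamma)/\gamma}\le1.$$
By Pinsker's inequality, we may take $\alpha=1/\sqrt2$.

Given an estimator $\widehat F$, estimate $s_j$ by the sign of $\langle\widehat F(x^{(j)}),\phi\rangle$. For some $\mathbf s$, the expected number of errors is at least $N/7$. As there are at most $N$ errors, there are at least $N/14$ of them with probability at least $1/14$. Each error contributes at least $\vartheta^2/N$ to the excess risk, which is then at least $\zeta^{2\beta}/56\ge c\,r_n$. $\square$
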